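\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,dsfont,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\one{\mathds{1}}
\def\bu{\mathbf{u}}
\def\eps{\varepsilon}

\title{Hierarchical approximate controllability of a nonlocal degenerate parabolic equation when the leader does not know the initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Stackelberg--Nash control of a one-dimensional parabolic equation with diffusion coefficient $a(x)\ell(\int y)$. Here $a$ is weakly degenerate and nondecreasing, and $\ell$ is bounded, uniformly positive, nonconstant and has a limit at $+\infty$. In two situations we prove that a single open-loop leader control steers \emph{all} initial states in a given ball of $L^2$ arbitrarily close to zero, in any given time. More generally, the final state can be made to approximate any completely continuous function of the initial one. In the first situation the followers have arbitrary weights, share their observation region and target, and play a Nash equilibrium minimizing the potential of their game. They act on one side of an interval which they observe and the leader controls. The leader then induces them to reveal the initial state through the total mass. In the second situation the weights are large, and the followers' regions and bounded targets are arbitrary and unknown to the leader. Both results fail for constant $\ell$, and the second fails for constant $a$.
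\end{abstract}

\textbf{MSC Classification (2020)}: Primary: 35K65, 93B05; Secondary: 91A65, 93C10.

\textbf{Keywords}: Degenerate parabolic equations, nonlocal diffusion, Stackelberg--Nash strategy, unknown initial state, averaging.

\section{Introduction}

Given $T>0$, set $Q=(0,1)\times(0,T)$ and consider
\begin{equation}\label{pde}
\left\{\begin{aligned}
&y_t-\Big(a(x)\,\ell\Big(\int_0^1y\,dx\Big)y_x\Big)_x=h\one_{\cO}+v^1\one_{\cO_1}+v^2\one_{\cO_2}&&\text{in } Q,\\
&y(0,t)=y(1,t)=0&&\text{on }(0,T),\\
&y(\cdot,0)=y_0&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
The control $h$ is the \emph{leader}, and $v^1,v^2$ are the \emph{followers}. All control and observation regions are nonempty open subsets of $(0,1)$. As in \cite{LBSY}, we assume that $a\in C([0,1])\cap C^1((0,1])$ and, for some $K\in[0,1)$,
\begin{equation}\label{hyp-a}
a(0)=0,\qquad a>0\quad\text{and}\quad 0\le xa'\le Ka\quad\text{in }(0,1].
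\end{equation}
Our results concern large data, so we need global conditions on $\ell$:
\begin{equation}\label{hyp-l}
\begin{gathered}
\ell\in C^2(\R),\qquad 0<\ell_0\le\ell\le\ell_1,\qquad \ell'\text{ is bounded},\\
\ell\text{ is not constant and has a limit at }+\infty.
\end{gathered}
\end{equation}
Thus $y$ may describe a population whose mobility depends on its total size and saturates when that size is large.

The pair $v=(v^1,v^2)$ ranges over $\cV=L^2(\cO_1\times(0,T))\times L^2(\cO_2\times(0,T))$. Given $\alpha_i,\mu_i>0$ and targets $y_{i,d}\in L^2(\cO_{i,d}\times(0,T))$, the costs of the followers are
\[
J_i=\frac{\alpha_i}2\int_{\cO_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\int_{\cO_i\times(0,T)}|v^i|^2,\qquad i=1,2.
\]

\begin{definition}
For fixed $y_0$ and $h$, we call $v\in\cV$ a \emph{Nash equilibrium} if each $v^i$ is a global minimizer of $J_i$ when the other component is held fixed.
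\end{definition}

When
\begin{equation}\label{common}
\cO_{1,d}=\cO_{2,d}=:\cO_d\qquad\text{and}\qquad y_{1,d}=y_{2,d}=:y_d,
\end{equation}
the game has a weighted potential in the sense of \cite{MS}, namely
\[
\cP=\frac12\int_{Q_d}|y-y_d|^2+\frac12\|v\|_\mu^2,\qquad Q_d=\cO_d\times(0,T),\quad \|v\|_\mu^2=\sum_{i=1}^2\frac{\mu_i}{\alpha_i}\|v^i\|_{L^2}^2 .
\]

Stackelberg--Nash strategies were studied in \cite{DL} for approximate controllability and in \cite{AFS} for exact controllability. Degenerate equations are treated in \cite{AAF,DKDZ}, and recent extensions include moving domains \cite{GLY} and quasi-linear systems \cite{Loli}. For a nonlocal diffusion coefficient and one control, local null controllability is proved in \cite{FLM,DLV}. The closest work is that of L\'imaco, Barreira, Silva and Yapu \cite{LBSY}, on the local hierarchical null controllability of \eqref{pde}.

In all these works the leader is computed from $y_0$. We ask whether this is necessary: \emph{can one leader control serve all initial states in a ball, if only the followers know which of them has occurred?} For a linear equation it cannot, because the difference of two states does not depend on $h$. The question is therefore lost on linearizing \eqref{pde} at zero.

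Other approaches to uncertain data have different aims. Insensitizing controls \cite{BF} cancel the first variation of a scalar functional, and the robust leader of \cite{HT} still depends on $y_0$. Many initial states are steered at once in the theory of ensembles and neural flows \cite{AS,RZ,CHT}, but there the controls are coefficients of the dynamics and no other player reacts. We know of no earlier result on the question above for \eqref{pde}, with or without followers.

Let $B_R$ be the closed ball of radius $R$ centered at zero in $L^2(0,1)$.

\begin{definition}
A \emph{goal} is a map $F:B_R\to L^2(0,1)$ which takes weakly convergent sequences to strongly convergent ones.
\end{definition}

The main example is $F=0$. Constant maps and compact linear operators are goals, and a goal can take arbitrary values on a finite set. We look for $h$, independent of $y_0$, such that
\begin{equation}\label{aim}
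\|y(\cdot,T)-F(y_0)\|_{L^2(0,1)}\le\eps .
\end{equation}
Our main result allows arbitrary weights.

\begin{theorem}\label{thm-all}
Assume \eqref{hyp-a}, \eqref{hyp-l}, \eqref{common} and
\begin{equation}\label{geom}
\cO\cap\cO_d\not\subset\overline{\operatorname{conv}}(\cO_1\cup\cO_2).
\end{equation}
Let $T,R,\eps,\alpha_i,\mu_i>0$ and let $F$ be a goal. Then there is $h\in L^2(\cO\times(0,T))$ with the following property. For every $y_0\in B_R$ the potential $\cP$ attains its minimum on $\cV$, and every minimizer is a Nash equilibrium whose state satisfies \eqref{aim}.
\end{theorem}

The proof allows $\cO_2=\emptyset$. The theorem then covers every optimal response of a single follower. For large weights, the leader does not need to know the followers' data either.

\begin{theorem}\label{thm-large}
Assume \eqref{hyp-a} and \eqref{hyp-l}. Let $T,R,\eps>0$ and let $F$ be a goal. Then there are $h\in L^2(\cO\times(0,T))$ and $\nu_*>0$ with the following property. For all regions $\cO_i,\cO_{i,d}$, all targets with $\|y_{i,d}\|_{L^2}\le R$, all weights with $\mu_i/\alpha_i\ge\nu_*$ and all $y_0\in B_R$, there is exactly one Nash equilibrium, and its state satisfies \eqref{aim}.
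\end{theorem}

The next result separates the roles of the two factors of the diffusion coefficient.

\begin{proposition}\label{prop-sharp}
{\rm(i)} If $\ell$ is a positive constant, both theorems fail for $F=0$ and small $\eps$.

{\rm(ii)} Keep \eqref{hyp-l}, and replace \eqref{hyp-a} by the weaker conditions $a>0$ in $(0,1]$ and $1/a\in L^1(0,1)$. Then Theorem \ref{thm-all} remains true. Theorem \ref{thm-large} holds if and only if no Dirichlet eigenfunction of $-\partial_x(a\partial_x)$ has zero mean. In particular, it fails for $a\equiv1$.
\end{proposition}

Both theorems start from one observation. Suppose that the leader adds to the state a profile $\bar y$ supported in $\cO$. The equation for $y-\bar y$ then contains the source $\ell(\int y)(a\bar y_x)_x$, which is a feedback from the mass, although $h$ is fixed in advance. Rapidly oscillating profiles produce a large class of such feedbacks. This is a form of dither, or vibrational control \cite{ZS,Mee}.

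In Theorem \ref{thm-large} the feedback reads $y_0$ from the mass at finitely many times. Followers with moderate weights could falsify these readings. In Theorem \ref{thm-all} the feedback instead offers them a finite menu of controls, each with a price. They select an item by holding the mass at a prescribed level, and the cheapest item is one suited to the true $y_0$. This step borrows the use of incentives \cite{HLO}, of menus with prices \cite{Ro} and of the quadratic scoring rule \cite{Br}.

\medskip
\noindent{\bf Outline of the paper.} Section \ref{s-nash} treats the state equation and the equilibria. Section \ref{s-linear} solves both problems for a linear equation with mass feedback. In Section \ref{s-nonlinear} we reproduce that feedback by an open-loop control in \eqref{pde} and prove the theorems. Section \ref{s-comments} contains the proof of Proposition \ref{prop-sharp} and some open questions. Two uniqueness lemmas are proved in Appendix \ref{app-uc}, and well-posedness in Appendix \ref{app-wp}.

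\section{Existence of Nash equilibria}\label{s-nash}

Write $H=L^2(0,1)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$. Set $m(y)=(y,1)$ and $\cB v=v^1\one_{\cO_1}+v^2\one_{\cO_2}$. By \eqref{hyp-a} we have $a(x)\ge a(1)x^K$, so $1/a\in L^1(0,1)$. We use the spaces of \cite{ACF},
\begin{align*}
H^1_a&=\{u\text{ absolutely continuous on }[0,1]:\ \sqrt a\,u_x\in H,\ u(0)=u(1)=0\},\\
H^2_a&=\{u\in H^1_a:\ au_x\in H^1(0,1)\}.
\end{align*}
The operator $Au=-(au_x)_x$ with $D(A)=H^2_a$ is positive and self-adjoint, with form domain $H^1_a$. Its inverse is compact, since $1/a\in L^1$ makes bounded subsets of $H^1_a$ equicontinuous. By ODE uniqueness, its eigenvalues are simple and no eigenfunction vanishes on an interval. We put $E(s)=e^{-sA}$. The letter $A$ also denotes the differential expression on subintervals.

\subsection{The mass and the state equation}

\begin{lemma}\label{lem-mass}
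{\rm(i)} $\|AE(s)1\|\le Cs^{-3/4}$ for $s>0$.

{\rm(ii)} Every eigenfunction of $A$ has nonzero mean. Consequently, the functions $E(t)1$, $0<t<T/2$, span a dense subspace of $H$.
\end{lemma}

\begin{proof}
(i) Since $\|AE(s)\|\le1/s$, we may assume $s\le1/4$. With $\delta=\sqrt s$ and $\chi=\min\{1,x/\delta,(1-x)/\delta\}$,
\[
\|AE(s)1\|\le s^{-1}\|1-\chi\|+s^{-1/2}\|A^{1/2}\chi\|\le s^{-1}\delta^{1/2}+Cs^{-1/2}\delta^{-1/2}.
\]

(ii) We use Sonin's classical argument \cite[\S7.31]{Sz}. If $A\Phi=\lambda\Phi$ with $\Phi\ne0$, and $j=a\Phi'$, then $(j^2+\lambda a\Phi^2)'=\lambda a'\Phi^2$. As $a$ is nondecreasing and not constant, $j(1)^2>j(0)^2$. Hence $\lambda m(\Phi)=j(0)-j(1)\ne0$.

If $\psi$ is orthogonal to the given functions, the analytic function $\sum_k e^{-\lambda_kt}m(\Phi_k)(\psi,\Phi_k)$ vanishes for all $t>0$. Its coefficients vanish, so $\psi=0$.
\end{proof}

Part (ii) is the only place where we use more about $a$ than its regularity, its positivity and $1/a\in L^1$.

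For measurable $k:(0,T)\to[\ell_0,\ell_1]$ and $G\in L^2(Q)$, the solution of $w_t+kAw=G$, $w(0)=y_0$, is
\begin{equation}\label{duhamel}
w(t)=E\Big(\int_0^tk\Big)y_0+\int_0^tE\Big(\int_s^tk\Big)G(s)\,ds .
\end{equation}
In particular $\|w(t)\|\le\|y_0\|+\int_0^t\|G\|$. Nonlinear equations are understood through this formula. The next two statements hold for any bounds $0<\ell_0\le\ell_1$ and are proved in Appendix \ref{app-wp}.

\begin{lemma}\label{lem-stab}
If $k_n\to k$ weakly-$*$, $y_{0,n}\rightharpoonup y_0$ in $H$ and $G_n\rightharpoonup G$ in $L^2(Q)$, the functions \eqref{duhamel} satisfy
\begin{equation}\label{conv}
w_n\to w\ \text{ in }L^2(Q),\quad w_n(T)\to w(T)\ \text{ in }H,\quad m(w_n)\to m(w)\ \text{ in }C([0,T]).
\end{equation}
\end{lemma}

\begin{proposition}\label{prop-wp}
Let $L:\R\to[\ell_0,\ell_1]$ be Lipschitz. Let $f:[0,T]\times\R\to H$ be bounded, continuous and uniformly Lipschitz in its second variable. For $y_0\in H$ and $G\in L^2(Q)$, the problem
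\begin{equation}\label{general}
w_t+L(m(w))Aw=f(t,m(w))+G,\qquad w(0)=y_0,
\end{equation}
has a unique solution in $C([0,T];H)$. Weak convergence of $(y_0,G)$ implies \eqref{conv}. If $L=\ell$ and $f=0$, the map $(y_0,G)\mapsto w$ is $C^2$, and its first two derivatives are bounded on bounded sets.
\end{proposition}

Because of this weak continuity, convergence to a solution of \eqref{general} is uniform on bounded sets of data as soon as it holds along weakly convergent sequences of data. We always check it in this way.

\subsection{Equilibria}

\begin{proposition}\label{prop-nash}
Fix $h\in L^2(\cO\times(0,T))$ and $R>0$.

{\rm(i)} Under \eqref{common}, $\cP$ attains its minimum for each $y_0\in H$, and its minimizers are Nash equilibria.

{\rm(ii)} There are $\nu_0$ and $C$, independent of the followers' regions, with the following property. If $y_0\in B_R$, $\|y_{i,d}\|_{L^2}\le R$ and $\nu:=\min_i\mu_i/\alpha_i\ge\nu_0$, there is exactly one Nash equilibrium. Its final state lies within $C\nu^{-1/2}$ of the final state for $v=0$.
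\end{proposition}

\begin{proof}
(i) The functional $\cP$ is coercive, and it is weakly lower semicontinuous by Proposition \ref{prop-wp}. The difference $J_i/\alpha_i-\cP$ does not depend on $v^i$.

(ii) Write $J_i/\alpha_i=\Theta_i(v)+\frac{\mu_i}{2\alpha_i}\|v^i\|^2$ and $D=\{v:\|v^1\|,\|v^2\|\le1\}$. With a constant independent of the regions, $0\le\Theta_i\le C(1+\|v\|^2)$, and the first two derivatives of $\Theta_i$ are bounded by $C$ on $D$. If $v^i$ costs follower $i$ no more than the zero control does, then
\begin{equation}\label{apriori}
\nu\|v^i\|^2\le2C(1+\|v^{3-i}\|^2).
\end{equation}
Let $\nu$ be large. Every equilibrium then satisfies $\|v\|^2\le8C/\nu$. It lies in $D$ and is a fixed point of $v\mapsto(-\frac{\alpha_i}{\mu_i}\nabla_{v^i}\Theta_i(v))_{i=1,2}$, which is a contraction of $D$.

Conversely, let $v$ be the fixed point. The cost $J_i$ is convex in its own variable on the unit ball, so $v^i$ minimizes it there. By \eqref{apriori}, controls outside that ball cost more than the zero control. Thus $v$ is an equilibrium. The last assertion follows from $\|v\|^2\le8C/\nu$ and Proposition \ref{prop-wp}.
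\end{proof}

\section{Controllability of the linear system with mass feedback}\label{s-linear}

\subsection{Preliminaries}

Fix a nonempty open interval $\omega\subset\cO$ and let $\mathcal D=\{\beta\in C_c^\infty(\omega):m(\beta)=0\}$. A \emph{feedback law} is a finite sum
\begin{equation}\label{law}
f(t,r)=\sum_kc_k(t)\,g_k(r)\,A\beta_k,
\end{equation}
where $c_k\in C^1([0,T])$, $\beta_k\in\mathcal D$, and $g_k:\R\to\R$ is bounded and Lipschitz. This section concerns the system
\begin{equation}\label{closed}
z_t+Az=f(t,m(z))+\cB v,\qquad z(0)=y_0.
\end{equation}
The numbers $T,R,\eps$ and the goal $F$ are fixed.

\subsection{Reading the initial state from the mass}

\begin{lemma}\label{lem-write}
Let $n\ge0$ and $0<s_1<\dots<s_{n+1}$. The vectors
\[
\big(m(E(s_1)A\beta),\dots,m(E(s_n)A\beta),\,E(s_{n+1})A\beta\big),\qquad\beta\in\mathcal D,
\]
are dense in $\R^n\times H$.
\end{lemma}

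\begin{proof}
Let $(\gamma_1,\dots,\gamma_n,\phi)$ be orthogonal to them, and write
\[
\xi=\sum_{i\le n}\gamma_iE(s_i)1+E(s_{n+1})\phi=E(s_1)\xi_0.
\]
Then $A\xi$ is constant on $\omega$, so $A^k\xi=0$ on $\omega$ for all $k\ge2$. The analytic function $t\mapsto A^2E(t)\xi_0|_\omega$ vanishes to infinite order at $s_1$, hence for all $t>0$. Expanding in eigenfunctions gives $\xi_0=0$.

If $n\ge1$, then $\xi_0-\gamma_11\in D(A)$ while $1\notin D(A)$, so $\gamma_1=0$. Since each $E(s)$ is injective, repeating the argument gives $\gamma_i=0$ for all $i$, and finally $\phi=0$.
\end{proof}

\begin{proposition}\label{prop-read}
There is a feedback law such that the solution of \eqref{closed} with $v=0$ satisfies $\sup_{y_0\in B_R}\|z(T)-F(y_0)\|<\eps$.
\end{proposition}

\begin{proof}
Take times $0<t_1<\dots<t_n<T$, bounded Lipschitz functions $g_j$, numbers $N_{kj}$ and vectors $e_j\in H$. Define recursively
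\begin{equation}\label{net}
r_k=(y_0,E(t_k)1)+\sum_{j<k}N_{kj}\,g_j(r_j),\qquad Z(y_0)=E(T)y_0+\sum_jg_j(r_j)e_j .
\end{equation}

\emph{Step 1: maps of this form approximate $F$ uniformly on $B_R$.} The ball is weakly compact, and $F-E(T)$ is a goal, so it has compact range. Project on a finite-dimensional space and apply the Stone--Weierstrass theorem, as in \cite{HSW}. This approximates $F-E(T)$ by a finite sum $\sum_kg_k((y_0,\xi_k))e_k$ with $g_k\in\{\sin,\cos\}$ and $\xi_k\in H$. Assign distinct times $t_k\in(T/2,T)$ to its terms.

By Lemma \ref{lem-mass}, each $\xi_k-E(t_k)1$ is approximated by a sum $\sum_jN_{kj}E(t_j)1$ over finitely many additional times $t_j\in(0,T/2)$. For these indices take $e_j=0$, and $g_j(r)=r$ on $[-R,R]$. Set all other $N_{kj}$ equal to zero. Then $r_k$ approximates $(y_0,\xi_k)$ whenever $t_k>T/2$, and $Z$ approximates $F$.

\emph{Step 2: realization by a feedback law.} The map $Z$ depends continuously on the $N_{kj}$ and $e_j$, uniformly in $y_0$. Applying Lemma \ref{lem-write} once for each $j$, we may assume that
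\[
N_{kj}=\mathcal K_j(t_k-t_j),\qquad e_j=E(T-t_j)A\beta_j,\qquad\text{where }\mathcal K_j(s)=m(E(s)A\beta_j)
\]
and $\beta_j\in\mathcal D$. Since $m(A\beta_j)=0$, the extension of $\mathcal K_j$ by zero to $s<0$ is continuous.

Let $c_\delta\ge0$ be a smooth mollifier supported in $(-\delta,\delta)$, and take $f=\sum_jc_\delta(t-t_j)g_j(r)A\beta_j$. The mass $r(t)=m(z(t))$ satisfies
\[
r(t)=(y_0,E(t)1)+\sum_j\int_0^Tc_\delta(s-t_j)\,g_j(r(s))\,\mathcal K_j(t-s)\,ds .
\]
It therefore has a modulus of continuity independent of $\delta$ and of $y_0\in B_R$. By induction on $k$, $r(t_k)\to r_k$ as $\delta\to0$, uniformly on $B_R$. Duhamel's formula then gives $z(T)\to Z(y_0)$ uniformly.
\end{proof}

\subsection{The followers' problem with prescribed mass}\label{ss-menu}

For the rest of this section assume \eqref{common} and \eqref{geom}. Choose $\omega\subset\cO\cap\cO_d$ disjoint from $\overline{\operatorname{conv}}(\cO_1\cup\cO_2)$. Put
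\[
q=\sum_{i=1}^2\frac{\alpha_i}{\mu_i}\one_{\cO_i},\qquad I=(T_1,T_2)=(T/3,2T/3).
\]
There is an open interval $J$, with $\omega\subset J\subset(0,1)$, which has $0$ or $1$ as an endpoint and on which $q=0$.

An \emph{option} is a pair $\bu=(u,r)$, where $r\in\R$ and $u$ is a finite sum of terms $c(t)A\beta$ with $c\in C_c^\infty(I)$ and $\beta\in\mathcal D$. Given an option, consider the problem
\begin{equation}\label{lq}
\left\{\begin{aligned}
&\text{minimize }\ \frac12\int_{Q_d}|z-y_d|^2+\frac12\|v\|_\mu^2\ \text{ over }v\in\cV,\text{ subject to}\\
&z_t+Az=u+\cB v,\qquad z(0)=y_0,\qquad m(z)=r\ \text{ on }I.
\end{aligned}\right.
\end{equation}
Let $z_G$ denote the solution of $z_t+Az=G$, $z(0)=0$. The map $G\mapsto m(z_G)|_I$ is bounded from $L^2(Q)$ to $H^1(I)$. Moreover,
\begin{equation}\label{onto}
v\mapsto m(z_{\cB v})|_I\quad\text{maps $\cV$ onto }H^1(I).
\end{equation}
Indeed, extend $d\in H^1(I)$ to $H^1(0,T)$ with $d(0)=0$. Take $v=(c(t)\chi_1,0)$, where $\chi_1\in C_c^\infty(\cO_1)$ has mass one. The kernel $\mathcal K(t)=m(E(t)\chi_1)$ is $C^1$ and $\mathcal K(0)=1$. Thus $\mathcal K*c=d$ is equivalent to the Volterra equation $c+\mathcal K'*c=d'$, which is solvable in $L^2(0,T)$.

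It follows that \eqref{lq} has a unique solution $X=(z,v)$, which is a bounded linear function of $(y_0,u,r,y_d)$. Denote its cost by $V(y_0,\bu)$ and its final state by $S(y_0,\bu)$. The datum $y_0$ enters only through $E(\cdot)y_0\in L^2(Q)$, $m(E(\cdot)y_0)\in H^1(I)$ and $E(T)y_0$. These are compact functions of $y_0$. Hence $V(\cdot,\bu)$ is weakly continuous on $B_R$, and $S(\cdot,\bu)$ is a goal.

Set $[(z,v),(\tilde z,\tilde v)]=\int_{Q_d}z\tilde z+\langle v,\tilde v\rangle_\mu$. For $y_d=0$, let $X^\psi$ be the solution with data $(y_0,\bu)=(\psi,0)$, and let $X^{\bu}=(z^{\bu},v^{\bu})$ be the solution with data $(0,\bu)$. Define $M\bu,\Pi\bu\in H$ by
\[
M\bu=z^{\bu}(T),\qquad(\psi,\Pi\bu)=[X^\psi,X^{\bu}]\quad\text{for all }\psi\in H.
\]
By linearity, for any $y_d$,
\begin{equation}\label{split}
\begin{aligned}
S(y_0,\bu)&=S(y_0,0)+M\bu,\\
V(y_0,\bu)&=V(y_0,0)+V(0,\bu)-V(0,0)+(y_0,\Pi\bu).
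\end{aligned}
\end{equation}
So $M\bu$ is the effect of the option on the final state, and $\Pi\bu$ determines for which initial states the followers find it attractive. The key fact is that these can be chosen independently.

\begin{lemma}\label{lem-dense}
The pairs $(M\bu,\Pi\bu)$, where $\bu$ is an option, are dense in $H\times H$.
\end{lemma}

\begin{proof}
Suppose that $(\phi,M\bu)+(\psi,\Pi\bu)=0$ for all options. We show that $\phi=\psi=0$.

\emph{Step 1: the adjoint system.} Let $\hat X=(\hat z,\hat v)$ minimize $\frac12[X,X]+(\phi,z(T))$ under the constraints of \eqref{lq} with $y_0=\psi$ and $\bu=0$. By \eqref{onto} there is a multiplier $\Gamma\in H^1(I)'$ such that
\[
[\hat X,(z_{\cB v},v)]+(\phi,z_{\cB v}(T))+\langle\Gamma,m(z_{\cB v})\rangle=0\qquad\text{for all }v\in\cV.
\]
Define $p\in L^2(Q)$ by
\begin{equation}\label{transp}
\int_QpG=\int_{Q_d}\hat z\,z_G+(\phi,z_G(T))+\langle\Gamma,m(z_G)\rangle\qquad\text{for all }G\in L^2(Q).
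\end{equation}
Then $\langle\hat v,v\rangle_\mu=-\int_Qp\,\cB v$ for all $v$, so $\cB\hat v=-qp$. Testing against $C_c^\infty(I;D(A))$, we have on $I$
\begin{equation}\label{adj}
\hat z_t+A\hat z=-qp,\qquad-p_t+Ap=\hat z\one_{\cO_d}+\Gamma(t),\qquad m(\hat z)=0 .
\end{equation}
Taking $G=u+\cB v^{\bu}$ in \eqref{transp} gives
\[
\int_Qpu-r\langle\Gamma,1\rangle=[\hat X,X^{\bu}]+(\phi,M\bu).
\]
The difference $\hat X-X^\psi$ is an admissible variation for the problem solved by $X^{\bu}$. Hence $[\hat X,X^{\bu}]=[X^\psi,X^{\bu}]=(\psi,\Pi\bu)$, and the right-hand side vanishes. Therefore
\begin{equation}\label{orth}
\int_Qpu=0\quad\text{for every option }(u,r),\qquad\text{and}\qquad\langle\Gamma,1\rangle=0 .
\end{equation}

\emph{Step 2: vanishing on $I$.} Let $(Z,P,\gamma)$ be a mollification in time of $(\hat z,p,\Gamma)$, defined on an interval $I'\Subset I$. It solves \eqref{adj}, and the equations show that $Z,P\in C^\infty(I';D(A))$. By \eqref{orth}, $AP=c(t)$ on $\omega$ for a smooth function $c$. Since $\omega\subset\cO_d$ and $q=0$ on $\omega$, we obtain there, in turn,
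\[
Z=-P_t+c-\gamma,\qquad AZ=-c',\qquad Z_t=c',\qquad c''=-AZ_t=0 .
\]
Thus $Z_{tt}=0$ and $P_{ttt}=-\gamma''$ on $\omega\times I'$.

The functions $U_1=Z_{ttt}$ and $U_2=P_{ttt}+\gamma''$ therefore vanish on $\omega\times I'$. On $J\times I'$ they satisfy
\[
U_{1,t}+AU_1=0,\qquad-U_{2,t}+AU_2=U_1\one_{\cO_d}.
\]
By Lemma \ref{lem-ucx} they vanish on $J\times I'$. Since $J$ reaches the boundary, where $P=0$, we get $\gamma''=0$. Now $(Z_{ttt},P_{ttt})$ solves \eqref{adj} without multiplier on $(0,1)\times I'$, and vanishes on $\omega\times I'$. By Lemma \ref{lem-ucx} again, it is zero.

So $(Z,P,\gamma)$ is a polynomial in $t$. If it is not zero, its leading coefficient $(Z_*,P_*,\gamma_*)\neq0$ satisfies
\[
AZ_*=-qP_*,\qquad AP_*=Z_*\one_{\cO_d}+\gamma_*,\qquad m(Z_*)=0 .
\]
Then $-\int qP_*^2=(AZ_*,P_*)=(Z_*,AP_*)=\int_{\cO_d}Z_*^2$. Hence $qP_*=0$, and so $Z_*=0$. As $P_*$ vanishes on $\cO_1$ and $AP_*=\gamma_*$, also $\gamma_*=0$ and $P_*=0$, a contradiction. Removing the mollification, we find that $\hat z$, $p$ and $\Gamma$ vanish on $I$.

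\emph{Step 3: vanishing on $(0,T)$.} The functional $\Gamma$ is zero on $H^1_0(I)$, so $\Gamma=\Gamma_1\delta_{T_1}+\Gamma_2\delta_{T_2}$. By \eqref{transp},
\[
p(t)=p^0(t)+\sum_{i=1}^2\Gamma_i\one_{\{t<T_i\}}E(T_i-t)1,
\]
where $-p^0_t+Ap^0=\hat z\one_{\cO_d}$ and $p^0(T)=\phi$. Letting $t\uparrow T_2$ gives $\Gamma_21=-p^0(T_2)\in H^1_a$, so $\Gamma_2=0$. By \eqref{orth}, $\Gamma_1=0$ as well. Thus $(\hat z,p)$ solves the two differential equations in \eqref{adj} on $(0,T)$ with $\Gamma=0$, and vanishes on $I$. By Lemma \ref{lem-uct} it vanishes identically. Hence $\psi=\hat z(0)=0$ and $\phi=p(T)=0$.
\end{proof}

\begin{lemma}\label{lem-menu}
There are options $\bu_j=(u_j,r_j)$ with distinct $r_j$, and prices $\pi_j\ge0$, $1\le j\le n$, with the following property. If $y_0\in B_R$ and $j$ minimizes $V(y_0,\bu_j)+\pi_j$, then $\|S(y_0,\bu_j)-F(y_0)\|\le\eps/2$.
\end{lemma}

\begin{proof}
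The norm $|y|_*=\|A^{-1/2}y\|$ induces the weak topology on $B_R$. The goal $F_1=F-S(\cdot,0)$ is therefore uniformly continuous for this norm. Choose $\delta>0$ so that $|y-\tilde y|_*\le3\delta$ implies $\|F_1(y)-F_1(\tilde y)\|\le\eps/4$. Let $\xi_1,\dots,\xi_n\in B_R$ be a $\delta$-net for $|\cdot|_*$. By Lemma \ref{lem-dense} there are options with
\[
\|M\bu_j-F_1(\xi_j)\|<\eps/4,\qquad\|\Pi\bu_j+A^{-1}\xi_j\|<\delta^2/R .
\]
A small perturbation makes the $r_j$ distinct. Put $\pi_j=C+\frac12|\xi_j|_*^2-V(0,\bu_j)$, with $C$ so large that all $\pi_j\ge0$. By \eqref{split},
\[
V(y_0,\bu_j)+\pi_j=C(y_0)+\tfrac12|y_0-\xi_j|_*^2+e_j(y_0),\qquad|e_j(y_0)|\le\delta^2,
\]
where $C(y_0)$ does not depend on $j$. A minimizing index thus satisfies $|y_0-\xi_j|_*^2\le5\delta^2$. Since $S(y_0,\bu_j)-F(y_0)=M\bu_j-F_1(y_0)$, the claim follows.
\end{proof}

\subsection{Offering the menu through a feedback law}

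We need a form of \eqref{aim} that survives approximation.

\begin{definition}
A \emph{model} is a pair of maps $\cQ:B_R\times\cV\to\R$ and $Y:B_R\times\cV\to H$ such that $\cQ\ge\frac14\|v\|_\mu^2-1$ and $\cQ(\cdot,0)$ is bounded. It is \emph{successful} if there is $\kappa\in(0,1)$ such that, for all $(y_0,v)$,
\[
\cQ(y_0,v)\le\inf\cQ(y_0,\cdot)+\kappa\quad\Longrightarrow\quad\|Y(y_0,v)-F(y_0)\|\le\eps-\kappa .
\]
\end{definition}

\begin{lemma}\label{lem-open}
If models $(\cQ_k,Y_k)$ converge uniformly on bounded sets to a successful model $(\cQ,Y)$, they are successful for large $k$.
\end{lemma}

\begin{proof}
For large $k$, all controls whose cost $\cQ_k$ or $\cQ$ is within $1$ of the infimum lie in a ball independent of $k$ and $y_0$. Suppose that both differences are at most $\kappa/4$ on that ball. A $\kappa/2$-minimizer of $\cQ_k(y_0,\cdot)$ is then a $\kappa$-minimizer of $\cQ(y_0,\cdot)$, so it satisfies $\|Y_k-F(y_0)\|\le\eps-\kappa/2$.
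\end{proof}

\begin{proposition}\label{prop-menu}
There is a feedback law for which the model
\begin{equation}\label{model}
\cQ=\frac12\int_{Q_d}|z-y_d|^2+\frac12\|v\|_\mu^2,\qquad Y=z(T),
\end{equation}
with $z$ given by \eqref{closed}, is successful.
\end{proposition}

\begin{proof}
Take the menu of Lemma \ref{lem-menu} and bounded Lipschitz functions $g_j\ge0$ with $g_j(r_i)=\delta_{ij}$. Let $z$ solve \eqref{closed} with $f(t,r)=\sum_jg_j(r)u_j(t)$, and let $\cQ$ be as in \eqref{model}. Choose $c\in C^1([0,T])$, positive on $I$ and zero elsewhere, with $\int c^2=2$. For $\Lambda\ge0$ put
\begin{gather*}
d(r)=\min\{1,|r-r_1|,\dots,|r-r_n|\},\qquad\theta_\Lambda(t,r)=c(t)\Big(\sum_j\sqrt{\pi_j}\,g_j(r)+\Lambda d(r)\Big),\\
\cQ_\Lambda=\cQ+\frac12\int_0^T\theta_\Lambda(t,m(z))^2\,dt .
\end{gather*}
The added term charges $\pi_j$ for holding the mass at $r_j$, and penalizes all other levels.

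\emph{Step 1: $(\cQ_\Lambda,z(T))$ is successful for some $\Lambda$.} The solution of \eqref{lq} for $\bu_j$ also solves \eqref{closed}, because its mass is $r_j$ on $I$ and all the $u_i$ vanish outside $I$. Hence
\[
\inf\cQ_\Lambda(y_0,\cdot)\le W(y_0):=\min_j\big(V(y_0,\bu_j)+\pi_j\big),
\]
and $W$ is weakly continuous and bounded on $B_R$. If the claim fails, then for every integer $k\ge2$ there are $y_{0,k}$ and $v_k$, with state $z_k$, such that
\[
\cQ_k(y_{0,k},v_k)\le W(y_{0,k})+1/k,\qquad\|z_k(T)-F(y_{0,k})\|>\eps-1/k .
\]
Along a subsequence, $(y_{0,k},v_k)\rightharpoonup(y_0,v)$ and $z_k\to z$ in the sense of \eqref{conv}. In particular $\|z(T)-F(y_0)\|\ge\eps$.

Since $\int c^2d(m(z_k))^2\le C/k^2$, the continuous function $m(z)$ takes its values on $I$ in $\{r_1,\dots,r_n\}$. It is therefore equal to one $r_j$ throughout $I$, and $(z,v)$ is admissible in \eqref{lq} for $\bu_j$. By $\cQ_0\le\cQ_k$ and lower semicontinuity,
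\[
W(y_0)\le V(y_0,\bu_j)+\pi_j\le\cQ(y_0,v)+\pi_j=\cQ_0(y_0,v)\le W(y_0).
\]
So $j$ is a minimizing index and $z(T)=S(y_0,\bu_j)$. This contradicts Lemma \ref{lem-menu}.

\emph{Step 2: the charge can be produced by a feedback law.} Fix such a $\Lambda$ and write $\theta=\theta_\Lambda$. Let $(\beta_k)\subset\mathcal D$ be orthonormal in $H$, so that $\beta_k\rightharpoonup0$. We claim that the models \eqref{model} of the laws $f+\theta(t,r)A\beta_k$ converge to $(\cQ_\Lambda,z(T))$, uniformly on bounded sets. By Lemma \ref{lem-open}, this will end the proof.

Let $(y_{0,k},v_k)\rightharpoonup(y_0,v)$, and let $z_k$ now be the state for the $k$-th law. Write $z_k=\zeta_k+\xi_k$, where
\[
\xi_k=\mathcal R_k\vartheta_k,\qquad\vartheta_k(t)=\theta(t,m(z_k(t))),\qquad(\mathcal R_k\vartheta)(t)=\int_0^t\vartheta(s)AE(t-s)\beta_k\,ds .
\]
The $\vartheta_k$ are uniformly bounded and vanish on $[T_2,T]$. As $AE(T-T_2)$ is compact, $\xi_k(T)\to0$. By Lemma \ref{lem-mass}(i) and dominated convergence,
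\[
\sup_t|m(\xi_k(t))|\le C\int_0^T|(\beta_k,AE(s)1)|\,ds\to0 .
\]
The function $\zeta_k$ solves $\zeta_{k,t}+A\zeta_k=f(t,m(z_k))+\cB v_k$ with datum $y_{0,k}$. Lemma \ref{lem-stab} and uniqueness for \eqref{closed} give $\zeta_k\to z$ in the sense of \eqref{conv}. Hence $z_k(T)\to z(T)$, and $\vartheta_k\to\vartheta_\infty:=\theta(\cdot,m(z))$ uniformly.

Young's inequality in each eigenmode shows that $\mathcal R_k:L^2(0,T)\to L^2(Q)$ has norm at most one. For $\vartheta\in C_c^1(0,T)$,
\[
\mathcal R_k\vartheta-\vartheta\beta_k=-\int_0^t\vartheta'(s)E(t-s)\beta_k\,ds\to0\quad\text{in }L^2(Q).
\]
By density, $\xi_k-\vartheta_\infty\beta_k\to0$ in $L^2(Q)$. Finally, $\vartheta_\infty\beta_k$ is supported in $Q_d$ and tends weakly to zero. Therefore
\[
\int_{Q_d}|z_k-y_d|^2\to\int_{Q_d}|z-y_d|^2+\int_0^T\vartheta_\infty^2\,dt,
\]
which proves the claim.
\end{proof}

\section{Controllability of the nonlinear system}\label{s-nonlinear}

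We now replace the feedback by an open-loop control. The mass will oscillate according to the even probability density
\[
\varrho_N(\sigma)=\frac{1}{2N(1+|\sigma|)}\,\one_{\{|\sigma|\le e^N-1\}} .
\]
Both $\varrho_N$ and $\sigma\varrho_N$ have total variation at most $2/N$ on $\R$. Moving the translation onto these functions, we get
\begin{equation}\label{tv}
\Big|\int\big(\ell(r+\sigma)-\ell(\sigma)\big)\sigma^i\varrho_N(\sigma)\,d\sigma\Big|\le\frac{2\ell_1|r|}N,\qquad i=0,1 .
\end{equation}
Fix an unbounded set $\mathcal N$ of positive integers along which $\int\ell\varrho_N$ converges to some $\bar\ell\in[\ell_0,\ell_1]$. Replacing $(a,\ell)$ by $(\bar\ell a,\ell/\bar\ell)$ changes neither \eqref{pde} nor the form of the hypotheses. We may thus assume that $\bar\ell=1$, and we apply Section \ref{s-linear} after this normalization.

\begin{lemma}\label{lem-transl}
For every $b>0$, the functions
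\[
\ell_\phi(r)=\int\ell(r+\sigma)\phi(\sigma)\,d\sigma,\qquad\phi\in C_c^\infty(\R\setminus\{0\}),\quad\int\phi=0,
\]
are dense in $C([-b,b])$.
\end{lemma}

\begin{proof}
Otherwise a nonzero measure $\nu$ on $[-b,b]$ annihilates them, and $\int\ell(r+\sigma)\,d\nu(r)$ does not depend on $\sigma$. Choose $s$ with $g=\ell(\cdot+s)-\ell\not\equiv0$. Then $\int g(r+\sigma)\,d\nu(r)=0$ for all $\sigma$. Since $\hat\nu$ is a nonzero entire function, $\hat g$ has nonempty discrete support.

Convolve $g$ with a Schwartz function whose Fourier transform isolates one point $\xi$ of this support. The result is $e^{i\xi r}$ times a nonzero polynomial. But $g$ is bounded and tends to zero at $+\infty$, so the convolution tends to zero there too. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop-emul}
Let $f$ be a feedback law and $\rho,\eta>0$. There are bounded functions $h$ and $\bar y$, supported in $\omega\times[0,T]$, such that the solutions $y$ of \eqref{pde} and $z$ of \eqref{closed} satisfy
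\begin{align}
\|y-\bar y-z\|_{L^2(Q)}+\|y(T)-z(T)\|&\le\eta&&\text{if }\|y_0\|,\|v\|_{\cV}\le\rho,\label{emul1}\\
\Big|\int_Q\bar y\,(y-\bar y)\Big|&\le\eta\,(1+\|y_0\|+\|v\|_{\cV})&&\text{for all }y_0,v.\label{emul2}
\end{align}
\end{proposition}

\begin{proof}
Write $f$ as in \eqref{law}, and fix $\chi\in C_c^\infty(\omega)$ with $m(\chi)=1$.

\emph{Step 1: the averaged equation.} Take functions $\phi_k$ as in Lemma \ref{lem-transl}. Take $N\in\mathcal N$ so large that their supports lie in $\{|\sigma|<e^N-1\}$. Define
\begin{align*}
\tilde L(r)&=\int\ell(r+\sigma)\varrho_N(\sigma)\,d\sigma,\\
\tilde f(t,r)&=\sum_kc_k(t)\,\ell_{\phi_k}(r)A\beta_k-\Big(\int\big(\ell(r+\sigma)-\ell(\sigma)\big)\sigma\varrho_N(\sigma)\,d\sigma\Big)A\chi .
\end{align*}
Let $\tilde w$ solve \eqref{general} with $\tilde L$, $\tilde f$ and $G=\cB v$. Set
\[
b=\rho+\sqrt{2T}\rho+T(\sup\|f\|+1)+1.
\]
By Lemma \ref{lem-transl} and \eqref{tv}, there is a sequence of choices along which $\tilde L\to1$ and $\tilde f\to f$, uniformly for $t\in[0,T]$ and $|r|\le b$.

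Suppose that $\|\tilde f-f\|\le1$ on this set and that $\|y_0\|,\|v\|_{\cV}\le\rho$. By \eqref{duhamel}, $\|\tilde w\|\le b-1$ as long as $|m(\tilde w)|\le b$. Hence this bound holds on $[0,T]$. Lemma \ref{lem-stab} and uniqueness for \eqref{closed} now show that $\tilde w\to z$ in the sense of \eqref{conv}, uniformly for these data. Fix a choice for which
\[
\|\tilde w-z\|_{L^2(Q)}+\|\tilde w(T)-z(T)\|\le\eta/2 .
\]

\emph{Step 2: the control.} Let $\tau$ be a $1$-periodic triangular wave with range $[-1,1]$ and $\tau(0)=0$. Put
\[
\sigma_n(t)=\operatorname{sgn}\big(\tau(nt/T)\big)\big(e^{N|\tau(nt/T)|}-1\big).
\]
This function is Lipschitz, vanishes at $0$ and $T$, and has distribution $\varrho_N$ over each period. So, for every continuous $\Psi$,
\begin{equation}\label{average}
\Psi(t,\sigma_n(t))\to\int\Psi(t,\sigma)\varrho_N(\sigma)\,d\sigma\quad\text{weakly-$*$ in }L^\infty(0,T).
\end{equation}
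Define
\begin{gather*}
P(t,\sigma)=\sigma\chi-2N(1+|\sigma|)\sum_kc_k(t)\phi_k(\sigma)\beta_k,\\
\bar y_n(t)=P(t,\sigma_n(t)),\qquad h_n=\partial_t\bar y_n+d_NA\chi,\qquad d_N=\int\ell(\sigma)\sigma\varrho_N(\sigma)\,d\sigma .
\end{gather*}
Then $m(\bar y_n)=\sigma_n$, $\bar y_n(0)=\bar y_n(T)=0$ and $\int P(t,\sigma)\varrho_N\,d\sigma=0$. The $\bar y_n$ are uniformly bounded in a fixed finite-dimensional subspace of $C_c^\infty(\omega)$.

Let $y_n$ solve \eqref{pde} with $h=h_n$. Then $w_n=y_n-\bar y_n$ has datum $y_0$ and satisfies
\begin{equation}\label{wn}
w_{n,t}+k_nAw_n=G_n+\cB v,\qquad k_n=\ell(m(w_n)+\sigma_n),\quad G_n=d_NA\chi-k_nA\bar y_n .
\end{equation}
Here $G_n$ is bounded in $L^\infty(0,T;H)$, independently of $n$, $y_0$ and $v$.

\emph{Step 3: passage to the limit.} Let the data converge weakly as $n\to\infty$. Along a subsequence, $k_n$ converges weakly-$*$ and $G_n$ converges weakly. By Lemma \ref{lem-stab}, $w_n$ converges to some $w$ in the sense of \eqref{conv}. Since $m(w_n)\to m(w)$ uniformly, \eqref{average} identifies the limit of $k_n$ as $\tilde L(m(w))$, and the limit of $G_n$ as
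\[
d_NA\chi-\int\ell(m(w)+\sigma)AP(t,\sigma)\varrho_N(\sigma)\,d\sigma=\tilde f(t,m(w)).
\]
By uniqueness, $w=\tilde w$. As $y_n(T)=w_n(T)$, estimate \eqref{emul1} holds for large $n$.

By \eqref{average} again, $W_n(t)=\int_0^t\bar y_n$ tends to zero in $D(A)$, uniformly in $t$. Integrating by parts and using \eqref{wn},
\[
\int_Q\bar y_nw_n=(W_n(T),w_n(T))+\int_0^T\big(k_n(w_n,AW_n)-(G_n+\cB v,W_n)\big)\,dt .
\]
Since $\sup_t\|w_n\|\le C(1+\|y_0\|+\|v\|_{\cV})$, estimate \eqref{emul2} also holds for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all}]
Choose $\omega$ as in Subsection \ref{ss-menu} and $f$ as in Proposition \ref{prop-menu}. Let $h_n$ and $\bar y_n$ be given by Proposition \ref{prop-emul} with $\rho=n$ and $\eta=1/n$. Let $\cP_n$ be the potential for $h_n$, let $y_n$ be the state, and put $w_n=y_n-\bar y_n$. Since $\omega\subset\cO_d$,
\[
\cP_n-C_n=\frac12\int_{Q_d}|w_n-y_d|^2+\frac12\|v\|_\mu^2+\int_Q\bar y_nw_n,\qquad C_n=\int_{Q_d}\Big(\frac12\bar y_n^2-\bar y_ny_d\Big).
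\]
The constant $C_n$ depends on neither $y_0$ nor $v$. By \eqref{emul2}, the pairs $(\cP_n-C_n,y_n(T))$ are models for large $n$. By \eqref{emul1} and \eqref{emul2}, they converge to the successful model \eqref{model}, uniformly on bounded sets.

By Lemma \ref{lem-open}, one of them is successful. For the corresponding $h=h_n$ and every $y_0\in B_R$, each minimizer of $\cP$ satisfies \eqref{aim}. Minimizers exist and are Nash equilibria by Proposition \ref{prop-nash}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-large}]
Propositions \ref{prop-read} and \ref{prop-emul} give a control $h$ for which the solution of \eqref{pde} with $v=0$ satisfies $\sup_{B_R}\|y(T)-F(y_0)\|<\eps$. This property does not involve the followers. Now apply Proposition \ref{prop-nash}(ii) and take $\nu_*$ large.
\end{proof}

\section{Additional comments and open questions}\label{s-comments}

\subsection{The roles of the nonlocal term and of the degeneracy}

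\begin{proof}[Proof of Proposition \ref{prop-sharp}]
The proof of Theorem \ref{thm-all} does not use Lemma \ref{lem-mass}(ii). That of Theorem \ref{thm-large} uses only the conclusion of that lemma. This gives the positive assertions in (ii).

Let $A\Phi=\lambda\Phi$ with $\|\Phi\|=1$, and suppose that $\ell$ is constant or that $m(\Phi)=0$. If $y$ solves \eqref{pde} with $y_0=0$ and $v=0$, then
\[
y+R\exp\Big(-\lambda\int_0^t\ell(m(y))\,ds\Big)\Phi
\]
is the solution with datum $R\Phi$. Whatever $h$ is, the two final states are at distance at least $Re^{-\lambda\ell_1T}$. Letting $\nu\to\infty$ in Proposition \ref{prop-nash}(ii), we see that Theorem \ref{thm-large} fails for $F=0$ and $2\eps<Re^{-\lambda\ell_1T}$. For $a\equiv1$, take $\Phi=\sqrt2\sin2\pi x$.

Finally, assume \eqref{common} and let $\ell$ be constant, say $\ell\equiv1$. Then $\cP$ is strictly convex. The difference of the equilibrium states with data $R\Phi$ and $0$ is the unique solution $z$ of
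\[
z_t+Az=-qp,\qquad-p_t+Ap=z\one_{\cO_d},\qquad z(0)=R\Phi,\quad p(T)=0,
\]
which does not involve $h$. If $z(T)$ were zero, we could extend $(z,p)$ by zero beyond $T$, and Lemma \ref{lem-uct} would give $z(0)=0$. So $z(T)\neq0$, and Theorem \ref{thm-all} fails for $F=0$ and $2\eps<\|z(T)\|$.
\end{proof}

For $a\equiv1$ the followers are thus a real help. A leader who does not know $y_0$ fails alone, and succeeds in the presence of followers as in Theorem \ref{thm-all}.

\subsection{Limits of the results}

The class of goals in Theorem \ref{thm-large} cannot be enlarged. Letting $\nu\to\infty$ shows that any $F$ attainable for all $\eps$ is a uniform limit of maps $y_0\mapsto y(T)$ with $v=0$. These maps are goals by Proposition \ref{prop-wp}, and so is their limit.

Nor can one take $F=0$ and $\eps=0$ there. For $v=0$, the difference $w$ of two solutions $y,\tilde y$ with the same $h$ satisfies
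\[
\|w_t+\ell(m(y))Aw\|\le C\|A\tilde y\|\,\|w\|,\qquad\|A\tilde y\|\in L^2_{loc}((0,T]).
\]
After a change of time, backward uniqueness \cite{BT} shows that $w(T)=0$ only if $w(0)=0$.

\subsection{Open questions}

Theorem \ref{thm-all} says nothing about Nash equilibria that do not minimize $\cP$, and we do not know whether one leader can handle all of them. The case of different targets and arbitrary weights is also open for Nash equilibria. For cooperating followers it is covered: if $\cO_{1,d}=\cO_{2,d}$, any combination of $J_1$ and $J_2$ with positive coefficients has the form of $\cP$, up to constants.

Condition \eqref{geom} is stronger than the condition $\cO\cap\cO_d\ne\emptyset$ of \cite{LBSY}. The difference matters only in Step 2 of Lemma \ref{lem-dense}, and we do not know whether it is needed. Our proofs also give no bound for the size of $h$ in terms of $\eps$.

\appendix
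\section{Two uniqueness lemmas}\label{app-uc}

Both lemmas follow from classical Carleman arguments, see \cite{SS} and \cite{AN} respectively. We include proofs because our two equations run in opposite directions of time.

\begin{lemma}\label{lem-ucx}
Let $\omega\subset J\subset(0,1)$ and $I'$ be nonempty open intervals. Let $U_1,U_2\in C^1(I';H^2_{loc}(J))$ satisfy
\[
|U_{1,t}+AU_1|+|U_{2,t}-AU_2|\le C(|U_1|+|U_2|)\quad\text{in }J\times I'.
\]
If they vanish in $\omega\times I'$, they vanish in $J\times I'$.
\end{lemma}

\begin{proof}
Use the variable $\xi=\int_{x_0}^xa^{-1/2}$, where $x_0\in\omega$. On compact sets the hypothesis becomes
\[
|U_{1,t}-U_{1,\xi\xi}|+|U_{2,t}+U_{2,\xi\xi}|\le C\sum_i(|U_i|+|U_{i,\xi}|).
\]
Let $\varphi$ be smooth, with $\varphi_\xi\ne0$ and $\varphi_{\xi\xi}>0$. For $U$ supported in a fixed compact set, for large $s$ and for either sign,
\begin{equation}\label{carleman}
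\iint e^{2s\varphi}(s^3U^2+sU_\xi^2)\le C\iint e^{2s\varphi}|U_t\pm U_{\xi\xi}|^2 .
\end{equation}
Indeed, put $W=e^{s\varphi}U$ and split the conjugated operator into its symmetric and antisymmetric parts. Twice the scalar product of these parts, applied to $W$, equals
\[
\iint 4s\varphi_{\xi\xi}W_\xi^2+\big(4s^3\varphi_\xi^2\varphi_{\xi\xi}+O(s^2)\big)W^2 .
\]

Fix $t_0\in I'$ and $0<d<d'$ with $[0,d']$ in the image of $J$. Put $\vartheta=\xi+b(t-t_0)^2$, with $b$ so large that $\{\xi\ge0,\ \vartheta\le d'\}$ is a compact subset of the domain. Let $\chi$ be a cutoff equal to $1$ on $(-\infty,d]$ and to $0$ on $[d',\infty)$. Apply \eqref{carleman} with $\varphi=e^{-\vartheta}$ to $\chi(\vartheta)U_i\one_{\{\xi>0\}}$, and add the two inequalities.

For large $s$ the lower order terms are absorbed. The cutoff terms are supported where $\varphi\le e^{-d}$. Letting $s\to\infty$ gives $U_1=U_2=0$ on $\{\xi>0,\ \vartheta<d\}$. As $t_0$ and $d$ are arbitrary, this covers $\xi>0$. The side $\xi<0$ is symmetric.
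\end{proof}

\begin{lemma}\label{lem-uct}
Let $z,p\in H^1_{loc}(t_-,t_+;H)\cap L^2_{loc}(t_-,t_+;D(A))$ satisfy
\[
\|z_t+Az\|+\|p_t-Ap\|\le C(\|z\|+\|p\|).
\]
If they vanish on a nonempty open subinterval, they vanish on $(t_-,t_+)$.
\end{lemma}

\begin{proof}
The operator $\mathbb A=\operatorname{diag}(A,-A)$ is self-adjoint. For compactly supported $U$ and $W=e^{\varphi(t)}U$,
\[
\int e^{2\varphi}\|U'+\mathbb AU\|^2\ge2\int\big(W',(\mathbb A-\varphi')W\big)=\int\varphi''e^{2\varphi}\|U\|^2 .
\]
Take $t_0$ in the subinterval and $t_0<t'<t_+$. Use $\varphi=s(t_+-t)^2$ and $U=\chi\one_{\{t>t_0\}}(z,p)$, where $\chi=1$ up to $t'$ and $\chi=0$ near $t_+$. We obtain
\[
(2s-C)\int e^{2\varphi}\|U\|^2\le Ce^{2\varphi(t')}.
\]
Letting $s\to\infty$ gives $z=p=0$ on $(t_0,t')$. Reversing time treats $t<t_0$.
\end{proof}

\section{Well-posedness of the state equation}\label{app-wp}

\begin{proof}[Proof of Lemma \ref{lem-stab}]
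Fix $t>0$. For each $s<t$, the operators $E(\int_s^tk_n)$ converge in norm to the compact operator $E(\int_s^tk)$. The map $G\mapsto\int_0^tE(\int_s^tk)G(s)\,ds$ is bounded from $L^2(Q)$ to $D(A^{1/4})$, hence compact into $H$. So $w_n(t)\to w(t)$ in $H$, and dominated convergence gives $w_n\to w$ in $L^2(Q)$. Moreover,
\begin{equation}\label{massformula}
m(w_n(t))=\Big(y_{0,n},E\Big(\int_0^tk_n\Big)1\Big)+\int_0^t\Big(G_n(s),E\Big(\int_s^tk_n\Big)1\Big)ds .
\end{equation}
Since $s\mapsto E(s)1$ is uniformly continuous and $G_n$ is bounded in $L^2(Q)$, these functions are equicontinuous. They therefore converge uniformly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-wp}]
For $r\in C([0,T])$, let $\mathcal Tr$ be the mass of \eqref{duhamel} with $k=L(r)$ and source $f(\cdot,r)+G$. Solutions correspond to fixed points of $\mathcal T$. By Lemma \ref{lem-mass}(i), for $0\le s<t$,
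\[
\Big\|E\Big(\int_s^tk\Big)1-E\Big(\int_s^t\tilde k\Big)1\Big\|\le\frac{C}{(t-s)^{3/4}}\int_s^t|k-\tilde k|\le C\int_0^t\frac{|k-\tilde k|(\tau)}{(t-\tau)^{3/4}}\,d\tau .
\]
With \eqref{massformula}, this gives
\[
|\mathcal Tr-\mathcal T\tilde r|(t)\le C\int_0^t(t-\tau)^{-3/4}|r-\tilde r|(\tau)\,d\tau,
\]
uniformly for bounded $(y_0,G)$. Thus $\mathcal T$ is a uniform contraction for the norm $\sup_te^{-bt}|r(t)|$ when $b$ is large. This proves existence and uniqueness.

If the data converge weakly, extract weak limits of $L(m(w_n))$ and $f(\cdot,m(w_n))$, and apply Lemma \ref{lem-stab}. The uniform convergence of the masses shows that the limit solves \eqref{general}. Uniqueness gives \eqref{conv} for the whole sequence.

Finally, $\|s^jA^jE(s)\|\le C_j$ for all $j$. Hence \eqref{duhamel} is a smooth function of $k\in C([0,T])$, $k>\ell_0/2$, and of $(y_0,G)$, with values in $C([0,T];H)$ and with derivatives bounded on bounded sets. If $L=\ell\in C^2$ and $f=0$, it follows that $\mathcal T$ is $C^2$ in $(r,y_0,G)$, with the same kind of bounds. The inverse of $\mathrm{Id}-\partial_r\mathcal T$ is uniformly bounded on bounded sets, so the implicit function theorem gives the last assertion.
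\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AN} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967).

\bibitem{AS} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli. Carleman estimates for degenerate parabolic operators with applications to null controllability. \emph{J. Evol. Equ.} 6 (2006).

\bibitem{AAF} F. D. Araruna, B. S. V. Ara\'ujo and E. Fern\'andez-Cara. Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations. \emph{Math. Control Signals Systems} 30 (2018).

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos. Stackelberg--Nash exact controllability for linear and semilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.} 21 (2015).

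\bibitem{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50 (1973).

\bibitem{BF} O. Bodart and C. Fabre. Controls insensitizing the norm of the solution of a semilinear heat equation. \emph{J. Math. Anal. Appl.} 195 (1995).

\bibitem{Br} G. W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review} 78 (1950).

\bibitem{CHT} S. Chen, J. He and X.-C. Tai. Neural flow operators can approximate any operator: abstract frameworks and universal approximations. arXiv:2605.22557.

\bibitem{DLV} R. Demarque, J. L\'imaco and L. Viana. Local null controllability for degenerate parabolic equations with nonlocal term. arXiv:1612.08774.

\bibitem{DL} J. I. D\'iaz and J.-L. Lions. On the approximate controllability of Stackelberg--Nash strategies. In \emph{Ocean Circulation and Pollution Control}, Springer, 2004.

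\bibitem{DKDZ} L. Djomegne, C. Kenne, R. Dorville and P. Zongo. Hierarchical null controllability of a semilinear degenerate parabolic equation with a gradient term. arXiv:2209.12450.

\bibitem{FLM} E. Fern\'andez-Cara, J. L\'imaco and S. B. de Menezes. Null controllability for a parabolic equation with nonlocal nonlinearities. \emph{Systems Control Lett.} 61 (2012).

\bibitem{GLY} A. S. Gamboa, J. L\'imaco and L. P. Yapu. Nash-Stackelberg controllability for coupled systems of degenerate equations in non-cylindrical domains. arXiv:2602.07582.

\bibitem{HT} V. Hern\'andez-Santamar\'ia and L. de Teresa. Robust Stackelberg controllability for a parabolic equation. arXiv:1610.06149.

\bibitem{HLO} Y.-C. Ho, P. B. Luh and G. J. Olsder. A control-theoretic view on incentives. \emph{Automatica} 18 (1982).

\bibitem{HSW} K. Hornik, M. Stinchcombe and H. White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks} 2 (1989).

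\bibitem{LBSY} J. L\'imaco, J. C. Barreira, S. Silva and L. P. Yapu. Hierarchical null controllability of a degenerate parabolic equation with nonlocal coefficient. arXiv:2509.19505.

\bibitem{Loli} C. Loli, G. J. Bautista, J. L\'imaco, R. Lobosco, D. Nina-Huaman and L. P. Yapu. Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system. arXiv:2608.24379.

\bibitem{Mee} S. M. Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Trans. Automat. Control} 25 (1980).

\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games Econom. Behav.} 14 (1996).

\bibitem{Ro} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econom.} 16 (1987).

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65 (2023).

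\bibitem{SS} J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations} 66 (1987).

\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.

\bibitem{ZS} G. Zames and N. A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control} 21 (1976).

\end{thebibliography}
\end{document}
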